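# An Equivalence Between Distributed Learning and Mean Estimation over Every Communication Channel

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed training runs over links that quantize, drop, add up or corrupt messages. Each kind of link has its own algorithms, and it has remained unclear whether error feedback (EF), local steps or a cleverly biased compressor can get more out of a link than repeated averaging of gradients. We settle this question, up to logarithmic factors, for smooth nonconvex objectives and for objectives satisfying the Polyak–Łojasiewicz condition. Fix any memoryless channel from the nodes to the master, and let $k(r)$ be the number of channel uses needed to estimate one average of bounded vectors to accuracy $r$. We prove that, in high dimension, the optimal number of rounds for finding an $\varepsilon$-stationary point from an initial gap $\Delta$ is
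$$\frac{\Delta}{\varepsilon^2}\,\sup_{r\ge \varepsilon^2/\Delta} r\,k(r),$$
up to logarithmic factors and a constant factor in $\varepsilon$. The lower bound assumes no structure of the channel or the encoders, and it allows randomization and adaptive local computation. As applications, we show that one fixed unbiased compressor is nearly optimal among all encoders with the same bit budget, under every participation distribution. We also determine the complexity of learning with modular aggregation and with over-the-air aggregation.

## 1 Introduction

Our subject is the problem
$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
in which the smooth, possibly nonconvex loss $f_i$ is accessible only to node $i$. The nodes reach a master through an imperfect link, and we count how often the link is used.

**Methods for Imperfect Links.** Biased compressors such as Top-$K$ are usually stabilized by EF (Seide et al., 2014; Richtárik et al., 2021). Horváth & Richtárik (2021) argued that it is better to remove the bias. They introduced the induced compressor for this purpose, allowed an arbitrary distribution of participating nodes, and left open how the compressor should be chosen. Later work gave other ways of removing bias (Zukerman et al., 2025) and faster methods for unbiased compressors (Gorbunov et al., 2021; Tyurin & Richtárik, 2023). Comparing upper bounds, however, does not tell us what can be achieved over a given link.

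**Limits of Known Lower Bounds.** One line of work selects an unfavorable compressor from a class and restricts the algorithm by a span or zero-respecting condition (Huang et al., 2022; He et al., 2023). This leaves room for a much better compressor with the same number of bits. A second line allows general encoders and embeds one estimation problem in an optimization problem, for a particular kind of link (Acharya et al., 2021; Korhonen & Alistarh, 2021; Jha et al., 2022; Kim, 2026). That argument charges for one average, while training computes many averages in sequence. We show that every one of them must be paid for.

**Contributions.**

- **Equivalence for Every Channel.** The complexity of (1) is determined by that of distributed mean estimation (Suresh et al., 2017) over the same channel (Theorem 1). The channel may be noisy, nonlinear, analog or digital, and may couple the nodes arbitrarily.
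- **Locked Chain.** We turn any hard distribution for mean estimation into a smooth objective that forces many independent instances to be solved in sequence (Section 3). All instances reuse the same coordinates, which keeps the bound tight for channels of finite capacity.
- **Optimality of Unbiased Compression.** For arbitrary participation and node-dependent bit budgets, we express the complexity through a finite convex program. An unbiased compressor attains it up to logarithms (Theorem 8).
- **Linear Convergence and Explicit Rates.** We extend the equivalence to the Polyak–Łojasiewicz class (Theorem 9) and evaluate it for three standard links (Corollary 10).

Throughout, $c$ and $C$ denote positive universal constants that may change from line to line. Proofs are in the Appendix.

## 2 Error Feedback Gains at Most Logarithms over Mean Estimation

**Channels and Methods.**

**Definition 1 (Channel).** A channel is a Markov kernel $W$ from $\mathcal X_1\times\dots\times\mathcal X_n$ to $\mathcal Y$. In one *round*, each node $i$ chooses $X_i\in\mathcal X_i$. The master receives $Y\sim W(\cdot\mid X_1,\dots,X_n)$, drawn with fresh randomness, and broadcasts it for free. In a *protocol*, $X_i$ is any measurable function of the data of node $i$, the earlier outputs and shared randomness. The answer is a function of the outputs and the shared randomness.

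**Definition 2 (Method).** A method is a protocol in which node $i$ learns about $f_i$ by adaptive queries. A query at $x$ returns the value and all existing derivatives of $f_i$ at $x$. The nodes make at most $M$ queries in total, distributed over time in any way.

This includes EF, control variates, momentum and local training, with any compressor.

**Assumption 1 (smoothness and initialization).** Each $f_i$ is $L_i$-smooth, $f(0)-\inf f\le\Delta$, and $\|\nabla f_i(0)\|\le L_i\Delta/\varepsilon$.

The last condition allows the initial gradients to be as large as the change they can undergo along a descent path of length $\Delta/\varepsilon$. We write
$$L:=\frac1n\sum_iL_i,\qquad \zeta:=\frac{\varepsilon^2}{\Delta}.$$

**Assumption 2 (no dominant node).** $L_i\le\frac12\sum_jL_j$ for every $i$.

Some such assumption is needed, since a node holding the whole objective can minimize it alone.

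Let $T^\star$ be the least number of rounds of a method that, on every instance satisfying Assumption 1, outputs $\hat x$ with $\|\nabla f(\hat x)\|\le\varepsilon$ with probability at least $2/3$.

**Definition 3 (Estimation Time).** Give node $i$ a vector $u_i\in\mathbb R^d$ with $\|u_i\|\le L_i$, and let $\bar u:=\frac1n\sum_iu_i$. The estimation time $k_d(r)$ is the least number of rounds of a protocol that, on every such input, finds $\bar u$ to within distance $r$ with probability at least $2/3$. Set
$$\mathcal K_d(\zeta):=\sup_{r\ge\zeta}\frac r\zeta\,k_d(r).$$

We assume that $k_d(r)$ is finite for all $d$ and $r>0$. It vanishes for $r\ge L$.

**Theorem 1 (Equivalence).** *Let Assumptions 1–2 hold, with $\zeta\le L$, $M\ge CnL/\zeta$ and $d\ge C(L/\zeta)\log M$. For every channel,*
$$\frac{c\,\mathcal K_d(C\zeta)}{\log^2M}\;\le\;T^\star\;\le\;C\,\mathcal K_d(c\zeta)\,\log^3\frac{2L}\zeta .$$

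To read the formula, recall that an $r$-smooth objective can require order $r/\zeta$ sequential gradient steps. The theorem says that such an objective can be split among the nodes so that each step costs $k_d(r)$ rounds, and that no instance is substantially harder. For a perfect channel, $k_d(r)=1$ when $r<L$, and we recover the order $L\Delta/\varepsilon^2$ of Carmon et al. (2020).

**A Method that Only Averages.** Let $m$ be the least integer with $2^m>16L/\zeta$, and put
$$h:=\frac{\varepsilon}{4L},\qquad a_j:=\frac\varepsilon{16}\Big(\frac1m+2^{j-m}\Big).$$
Let $\textsf{Mean}(u;R,a)$ estimate $\bar u$ to accuracy $a$ when $\|u_i\|\le L_iR$. It is a rescaled optimal protocol from Definition 3, repeated so that it fails with probability at most $2^{-m}/3$.

> **Algorithm 1: Descent with Dyadic Averages**
>
> 1. Set $x^0=0$ and $g^0=\textsf{Mean}\big((\nabla f_i(0))_i;\ \Delta/\varepsilon,\ \varepsilon/8\big)$.
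> 2. For $t=1,\dots,2^m-1$:
>    - If $\|g^{t-1}\|\le3\varepsilon/4$, output $x^{t-1}$ and stop.
>    - Set $x^t=x^{t-1}-h\,g^{t-1}/\|g^{t-1}\|$.
>    - Let $2^j$ be the largest power of two dividing $t$, and let $t'=t-2^j$.
>    - Set $g^t=g^{t'}+\textsf{Mean}\big((\nabla f_i(x^t)-\nabla f_i(x^{t'}))_i;\ 2^jh,\ a_j\big)$.
> 3. Output the last iterate.

**Theorem 2.** *Under Assumption 1 and $\zeta\le L$, Algorithm 1 succeeds with probability at least $2/3$. It uses at most $Cm^3\mathcal K_d(\zeta/384)$ rounds and $CnL/\zeta$ queries.*

No node keeps an error vector between calls. The ingredients of the algorithm are known: normalized steps from Fang et al. (2018), nested reference points from Zhou et al. (2018), and a binary tree of gradient differences as in Arora et al. (2023). The main content of Theorem 1 is the converse.

## 3 Locked Chain: Turning One Hard Average into Many

**Theorem 3.** *Let Assumptions 1–2 hold, with $\zeta\le L$, $M\ge2L/\zeta$ and $d\ge C(d_0+L/\zeta)\log M$. For every channel, $T^\star\ge c\,\mathcal K_{d_0}(C\zeta)$.*

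All we know about the channel is that certain protocols do not exist. In particular, it may quickly reveal most of every average. We therefore need an objective on which partial knowledge of an average is useless.

**Preparing a Hard Average.** For a set $A$ of nodes, let $L_A:=\frac1n\sum_{i\in A}L_i$. By Assumption 2, adding nodes one at a time gives a partition $[n]=A\cup B$ with $L_A,L_B\ge L/4$. Write $k=k_{d_0}$, and fix $r$ such that
$$k(r)\ge1,\qquad r'k(r')\le2rk(r)\quad\text{for all }r'\ge r.\tag{2}$$
Put $k_0:=\lfloor k(r)/4\rfloor$ and $\sigma:=751r$. The first lemma makes the average comparable in size to the error.

**Lemma 4.** *After possibly exchanging $A$ and $B$, there is a distribution on inputs with $\|u_i\|\le L_i$, $u_i=0$ for $i\in B$, and $\|\bar u\|\le\sigma$, under which every $k_0$-round protocol errs by more than $r/12$ with probability at least $1/20$.*

A method can test many guesses locally, so we also need hardness against lists. Let $q:=\lceil200\ln(M+1)\rceil$. Concatenate $q$ independent samples from Lemma 4 and divide by $\sqrt q$. The result $U=(U_i)_i$ has dimension $qd_0$ and satisfies $\|U_i\|\le L_i$ and $\|\bar U\|\le\sigma$.

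**Lemma 5.** *If a $k_0$-round protocol on input $U$ outputs at most $M+1$ vectors, then with probability at least $1/50$ all of them are farther than $r/200$ from $\bar U$.*

**The Construction.** Fix a smooth nondecreasing $\psi$ with $\psi=0$ on $(-\infty,1]$, $\psi=1$ on $[2,\infty)$ and $\psi'\le2$. Let $\Psi(s):=\int_0^s\psi$. Define the cutoff
$$[y]_R:=\big(1-\psi(\|y\|/R)\big)\,y.$$
It equals $y$ when $\|y\|\le R$, has norm at most $2R$, and has Jacobian of norm at most $5$. Set
$$\theta:=10^{-6},\qquad\alpha:=\theta^2/32,\qquad\eta:=\alpha/100,\qquad R_0:=600/\eta.$$

The variables are a *workspace* $x\in\mathbb R^{qd_0}$ and *controls* $y_1,\dots,y_N\in\mathbb R^{d_1}$. Draw independent copies $U^1,\dots,U^N$ of $U$, and independent uniform unit vectors $v_1,\dots,v_N\in\mathbb R^{d_1}$, which we call *keys*. Define
$$t_l:=\bar U^l/\sigma,\qquad s_l:=\langle v_l,[y_l]_{R_0}\rangle,\qquad \pi_l:=\big(1-\psi(s_l)\big)\prod_{j<l}\psi(s_j).$$
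Note that $\|t_l\|\le1$ and $\sum_l\pi_l\le1$. The $l$-th *lock* is $\Lambda_l(x):=1-\psi(2\|x-t_l\|/\theta)$. Node $i\in A$ receives
$$F_i:=-\frac1\sigma\sum_l\pi_l\,\langle U_i^l,[x]_6\rangle,$$
and node $i\in B$ receives
$$F_i:=\frac{L_i}{L_B}\Big(\frac{\|x\|^2}2+\sum_l\Big[\frac\eta2\|y_l\|^2-\Psi(s_l)-26\psi(s_l)-\alpha\pi_l\Lambda_l(x)\arctan s_l\Big]\Big).$$
Let $F:=\frac1n\sum_iF_i$.

**Lemma 6.** *There are universal constants $C_1,C_2$ such that, for every realization:*

1. *$F_i$ is $(C_1L_i/\sigma)$-smooth, and $\|\nabla F_i(0)\|\le C_1L_i/\sigma$.*
2. *$F(0)-\inf F\le C_2N$.*
3. *If $\|\nabla F\|\le\eta$, then $\|x\|<6$, and $\|y_l\|<R_0$ and $s_l\ge2$ for all $l$.*

**How the Chain Works.** Suppose that the first $l-1$ controls are on, so $\pi_l=1$. The nodes in $A$ jointly pull the workspace toward $t_l$, but each sees only its own share $U_i^l$. The nodes in $B$ can discover the next key, but only by querying within distance $\theta$ of $t_l$. Turning that key on lowers $F$ and replaces the target by $t_{l+1}$. Thus each link of the chain requires a new average to cross the channel.

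Hidden directions and flat regions come from Carmon et al. (2020), and alternation between two groups of nodes comes from Arjevani & Shamir (2015). The new elements are the locks, the shared workspace and the reduction from an arbitrary channel.

Theorem 1 follows from Theorems 2 and 3 and a comparison of dimensions.

**Lemma 7.** *If $r\le L$ and $d_0\ge C\log(2L/r)$, then $k_{Jd_0}(7r)\le CJ\log(2J)\,k_{d_0}(r)$ for every integer $J\ge1$.*

## 4 Extensions

**Bit Budgets with Arbitrary Participation.** Following Horváth & Richtárik (2021), let the set of participating nodes be drawn in each round from an arbitrary distribution with marginals $p_i>0$. The master sees this set and a string of $b_i$ bits from each participant $i$, where $4\log_2d\le b_i\le d$. The strings may be computed in any way.

Let $\beta_i$ be the number of bits node $i$ sends in $k$ rounds, divided by $d$. Define
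$$\rho_k^2:=\frac1{n^2}\min_w\ \max_{\Sigma\succeq0,\ \Sigma_{ii}\le L_i^2}\ \mathrm E\Big[(\mathbf 1-w)^\top\Sigma(\mathbf 1-w)+\sum_{i:\,0<\beta_i<1}\frac{w_i^2L_i^2}{\beta_i}\Big].\tag{3}$$
Here $w\in\mathbb R^n$ is a function of $\beta$, with $w_i=0$ whenever $\beta_i=0$. The first term is the sampling error of a weighted average, as in the semidefinite program of Chen et al. (2020). The second is the noise of unbiased compression. Let $k^{\rm lin}(r):=\min\{k:\rho_k\le r\}$.

**Theorem 8.** *Let $r\le L$, $\ell:=\log(2L/r)$ and $d\ge C\ell$. For every participation distribution,*
$$\frac c\ell\,k^{\rm lin}(Cr)\le k_d(r)\le C\ell\,k^{\rm lin}(cr).$$
*The upper bound uses only independent unbiased compressors with $\mathrm E\|\mathcal C_i(v)\|^2\le(12d/b_i)\|v\|^2$.*

Together with Theorem 1, this determines $T^\star$ up to logarithms and a constant factor in $\varepsilon$. It also gives a precise form of the thesis of Horváth & Richtárik (2021). At equal bit budgets, no biased, correlated or adaptive compressor, with or without EF, gains more than these factors over unbiased compression in the worst case.

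**Linear Convergence.** Consider instances with $L_i$-smooth losses such that
$$\|\nabla f\|^2\ge2\mu(f-f^\star),\qquad f(0)-f^\star\le\Delta,\qquad\|\nabla f_i(0)\|\le L_i\sqrt{\Delta/\mu}.$$
Let $T^\star_{\rm PL}$ be the least number of rounds needed to reach $f(\hat x)-f^\star\le\tau\Delta$ with probability at least $2/3$.

**Theorem 9.** *Let Assumption 2 hold, with $\mu\le L$, $\tau\le c$, $M\ge Cn(L/\mu)\log(1/\tau)$ and $d\ge C(L/\mu)\log M$. For every channel,*
$$c\,\frac{\mathcal K_d(C\mu)+k_d(C\mu\sqrt\tau)}{\log^2M}\le T^\star_{\rm PL}\le C\big(\mathcal K_d(c\mu)+k_d(c\mu\sqrt\tau)\big)\log^3M\,\log\frac1\tau.$$

For a perfect channel, this gives the dependence on $L/\mu$ established by Yue et al. (2023).

## 5 Examples

**Corollary 10.** *Let $n\ge2$, $L_i=L$, $\zeta\le cL/n$ and $M\ge CnL/\zeta$. Let $d$ be sufficiently large and $C\log(dM)\le b\le d$. Up to factors polylogarithmic in $d$ and $M$, we have $T^\star=\Gamma\cdot L\Delta/\varepsilon^2$, where $\Gamma$ is as follows.*

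| Channel | $\Gamma$ |
|---|---|
| Separate $b$-bit links; nodes participate independently with probability $p$ | $1+\dfrac{d}{pb\sqrt n}$ |
| The master sees only $\sum_iX_i \bmod 2^b$ | $\dfrac db$ |
| The master sees $\sum_iX_i+\mathcal N(0,I_d)$, where $\lVert X_i\rVert^2\le Pd$ | $1+\dfrac1{nP}$ |

**Separate Links.** The first row has the $\sqrt n$ gain achieved with unbiased compressors by Gorbunov et al. (2021) and Tyurin & Richtárik (2023). Up to logarithms, no encoder improves it.

**Modular Aggregation.** The second row models a fixed-width all-reduce or secure sum. Each node must send about $dL\Delta/\varepsilon^2$ bits in total, whatever $b$ is. Compression therefore saves at most logarithmic factors over uncompressed gradient descent.

**Over-the-Air Aggregation.** At low power a single node can convey about $Pd$ bits per round. Separate links of that capacity would give $\Gamma\approx1+1/(P\sqrt n)$. Superposition improves the second term by a further factor $\sqrt n$, and this is optimal.

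## 6 Conclusion

Over every memoryless channel, the cost of smooth nonconvex learning is governed by the cost of averaging once. The choice of a compressor, a code or an aggregation rule can therefore be studied without reference to an optimizer.

Our bounds are worst-case and match only up to the stated factors. They assume exact local gradients and a free downlink, and they do not count the computation inside the estimation protocol. The hard instances are nonconvex, so the corresponding question for convex objectives remains open. So does the question for channels with memory.

## Appendix: Proofs

We use a standard amplification (Nemirovski & Yudin, 1983). Repeat $j$ times a protocol with accuracy $r$ and success probability $2/3$, and return an estimate that is within $2r$ of more than half of the estimates. By Hoeffding's inequality, this has accuracy $3r$ except with probability $e^{-j/18}$.

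### A.1 Proof of Theorem 2

Every step has length $h$, so the inputs of every call satisfy the required norm bounds. With probability at least $2/3$, all calls succeed.

On this event, $g^t$ is the sum of $g^0$ and one increment for each nonzero binary digit of $t$. Hence
$$\|g^t-\nabla f(x^t)\|\le\frac\varepsilon8+\sum_{j<m}a_j\le\frac\varepsilon4.$$
If $\|g^t\|\le3\varepsilon/4$, then $x^t$ is $\varepsilon$-stationary. Otherwise the next step lowers $f$ by at least $h\varepsilon/2-Lh^2/2\ge\varepsilon^2/(16L)$. This can happen at most $16L/\zeta<2^m$ times, so the output is $\varepsilon$-stationary.

Put $\zeta':=\zeta/384$ and recall that $2^m\le32L/\zeta$. The first call costs at most $Cm\,k_d(\zeta/24)\le Cm\,\mathcal K_d(\zeta')$ rounds. A call at level $j$ costs at most $Cm\,k_d(r_j)$, where
$$r_j:=\frac{a_j}{3\cdot2^jh}\ge\max\Big\{\zeta',\frac{L2^{-j}}{12m}\Big\}.$$
There are at most $2^{m-j}$ such calls, and
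$$\sum_{j<m}2^{m-j}k_d(r_j)\le\sum_{j<m}2^{m-j}\frac{\zeta'}{r_j}\mathcal K_d(\zeta')\le m^2\mathcal K_d(\zeta').$$
Each call needs at most two queries per node. ∎

### A.2 Proof of Lemma 4

For each $i$, fix a finite $(r/12)$-net of the ball of radius $L_i$, contained in that ball. For a group $G\in\{A,B\}$, consider the finite set of tuples of net points indexed by $G$, extended by zero, whose average has norm at most $\sigma$.

Suppose that the lemma fails for both groups. Because randomness is shared, the vectors of failure probabilities of $k_0$-round protocols on this finite set form a convex set. By the minimax theorem, each group then has a $k_0$-round protocol that attains accuracy $r/12$ on every tuple of its set, except with probability $1/15$.

Given arbitrary inputs, estimate $\bar u_G:=\frac1n\sum_{i\in G}u_i$ as follows.

1. Set the inputs outside $G$ to zero, and amplify an optimal protocol of accuracy $500r$ with $54$ repetitions. Project the result onto the ball of radius $L_G$, and call it $a$. Then $\|a-\bar u_G\|\le1500r$, except with probability $e^{-3}<1/20$. By (2), this takes at most $54k(500r)\le0.216\,k(r)$ rounds.
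2. Each node $i\in G$ rounds $\frac12(u_i-L_ia/L_G)$ to its net. If step 1 succeeded, the new average has norm at most $750r+r/12\le\sigma$. Run the $k_0$-round protocol, double its output and add $a$.

The error is at most $2(r/12+r/12)=r/3$. Adding the results for the two groups gives accuracy $r$, with failure probability at most $2(1/20+1/15)<1/3$. The number of rounds is at most $2(0.216+0.25)k(r)<k(r)$. This contradicts the definition of $k(r)$. ∎

### A.3 Proof of Lemma 5

Suppose that some protocol misses with probability below $1/50$. Given one sample from Lemma 4, the nodes use shared randomness to place it at a uniform position $j\in[q]$ and to draw the other $q-1$ blocks. They then run the protocol.

Say that a list element makes a *mistake* on a block if, after undoing the scaling, its error on that block exceeds $r/12$. An element within $r/200$ of $\bar U$ makes at most $(12/200)^2q=0.0036q$ mistakes.

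The master knows the blocks before $j$. It selects an element with probability proportional to $2^{-e}$, where $e$ is the number of its mistakes on those blocks, and returns its $j$-th block.

This is randomized weighted majority (Littlestone & Warmuth, 1994). For any fixed sequence and at most $M+1$ experts, its mistake probabilities, summed over $j$, total at most $2e^\star+2\ln(M+1)$, where $e^\star$ counts the mistakes of the best expert. The position $j$ is independent of the pair consisting of $U$ and the list. The master therefore errs with probability at most
$$0.02+2\cdot0.0036+\frac{2\ln(M+1)}q<\frac1{20}.$$
This contradicts Lemma 4. ∎

### A.4 Proof of Lemma 6

**Smoothness.** Let $V_l(x,s_l)$ be functions whose values and first two derivatives are bounded by a constant. We show that $H(x,s):=\sum_l\pi_lV_l$ has gradient and Hessian bounded independently of $N$.

Put $e_l:=1-\psi(s_l)$, $E_l:=\sum_{j\le l}e_j$ and $\nu_l:=\sqrt{e_l}\exp(-E_l/2)$. Then $\sum_l\nu_l^2\le\int_0^\infty\exp(-t)\,dt=1$. Since $1-\psi$ is nonnegative with bounded second derivative, $\psi'(s_l)\le C\sqrt{e_l}$. Differentiation gives
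$$\partial_{s_l}H=\Big(\prod_{j<l}\psi(s_j)\Big)\big[\psi'(s_l)(V_{>l}-V_l)+e_l\,\partial_{s_l}V_l\big],\qquad V_{>l}:=\sum_{j>l}e_jV_j\prod_{l<i<j}\psi(s_i).\tag{4}$$

The weights in $V_{>l}$ are nonnegative and sum to at most one. So the bracket and its $x$-gradient are bounded by $C\sqrt{e_l}$. The bracket does not depend on $s_j$ for $j<l$. The product in front, even with one factor omitted, is at most $\exp(2-E_l)$. Therefore, for $j<l$,
$$|\partial_{s_l}H|+\|\nabla_x\partial_{s_l}H\|\le C\nu_l,\qquad|\partial_{s_j}\partial_{s_l}H|\le C\nu_j\nu_l,\qquad|\partial^2_{s_l}H|\le C.$$
The pure $x$-derivatives are bounded because $\sum_l\pi_l\le1$. As $\|\nu\|\le1$, the claim follows.

Substituting $s_l=s_l(y_l)$ preserves these bounds, since the substitution acts blockwise with bounded derivatives. For $i\in A$, apply the claim with $V_l=\langle U_i^l/L_i,[x]_6\rangle$. For $i\in B$, apply it with $V_l=\alpha\Lambda_l\arctan s_l$. The other terms are block separable, have bounded Hessians, and have zero gradient at the origin. Finally, $1/L_B\le C/\sigma$ because $r<L$. This proves part 1.

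**Range.** We have $F(0)=0$. The quadratic terms are nonnegative, and the remaining terms total at most $CN$ in absolute value. This proves part 2.

**Stationary points.** Now let $V_l:=\langle t_l,[x]_6\rangle+\alpha\Lambda_l\arctan s_l$. Then $|V_l|\le13$ and
$$F=\frac{\|x\|^2}2+\sum_l\Big[\frac\eta2\|y_l\|^2-\Psi(s_l)-26\psi(s_l)\Big]-H.\tag{5}$$
Assume $\|\nabla F\|\le\eta$. The locks contribute at most $\alpha\cdot2\cdot4/\theta=\theta/4$ to $\|\nabla_xH\|$. Hence $\|x\|\le\eta+5+\theta/4<6$. By (4), the nonquadratic part of (5) has $s_l$-derivative at most $106$ in absolute value. Hence $\eta\|y_l\|\le\eta+530$, and $\|y_l\|<R_0$. All cutoffs are thus inactive near the point.

Suppose that $l$ is the first index with $s_l<2$, and let $g:=\psi(s_l)$. Differentiate in $y_l$ along $v_l$. Since $|V_{>l}-V_l|\le26$, equation (4) yields
$$-\eta\le\eta s_l-g-(1-g)\frac{\alpha\Lambda_l(x)}{1+s_l^2}.\tag{6}$$
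It follows that $s_l\ge-1$ and $g\le3\eta$. We have $\pi_l=1-g$, and the other weights sum to at most $g$. The bound on $\nabla_xF$ now gives
$$\|x-t_l\|\le\eta+2g+\theta/4\le\theta/2.$$
So $\Lambda_l(x)=1$, and (6) implies $3\eta\ge g+(1-g)\alpha/5\ge20\eta$. This contradiction proves part 3. ∎

### A.5 Proof of Theorem 3

**Scaling.** We may assume $\mathcal K_{d_0}(C\zeta)>0$. Choose $r\ge C\zeta$ for which $rk(r)$ is at least half of its supremum over this range. Then (2) holds. Set
$$\lambda:=\frac{C_1\varepsilon}{\eta\sigma},\qquad N:=\Big\lfloor\frac{\eta^2\sigma}{C_1C_2\zeta}\Big\rfloor,\qquad f_i(z):=\frac{\sigma\lambda^2}{C_1}F_i(z/\lambda).$$
For large $C$, Lemma 6 shows that Assumption 1 holds, and $N$ exceeds any prescribed constant. Also, $\|\nabla f(z)\|\le\varepsilon$ exactly when $\|\nabla F(z/\lambda)\|\le\eta$.

Take $d_1:=\lceil8R_0^2\ln(10N(M+1))\rceil$. Since $N\le CL/\zeta$, we have $qd_0+Nd_1\le d$. Any spare coordinates are added to the workspace, with the vectors $U_i^l$ padded by zeros. We work with the $F_i$ from now on.

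**An ideal execution.** Fix a $T$-round method. Between channel uses, process the queries of the nodes in a fixed order of the nodes. Treat the output as a final query by a node in $B$.

The ideal execution has a *stage* $l$, initially $1$. Before answering a query from $B$, it increments $l$ as long as $l\le N$ and $\|x-t_l\|\le\theta$. In stage $l$, it answers all queries from the instance in which $v_l,\dots,v_N$ are replaced by zero.

Call a query answered in stage $l$ *lucky* if its true value of $s_j$ is at least $1$ for some $j\ge l$. The ideal execution does not use $v_j$ until stage $j$ has ended. By the spherical cap bound and a union bound, a lucky query occurs with probability at most
$$(M+1)N\exp\big(-d_1/(8R_0^2)\big)\le1/10.$$

Near a query that is not lucky, $\psi(s_j)=\Psi(s_j)=0$ for $j\ge l$, and $\pi_j=0$ for $j>l$. The true and ideal functions can then differ only in the term containing $\Lambda_l$. Only nodes in $B$ hold that term, and it vanishes near their queries because $\|x-t_l\|>\theta$. So the true and ideal executions coincide unless a lucky query occurs.

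**Length of a stage.** Continue the ideal execution with idle rounds after time $T$. Call a stage *long* if it contains at least $k_0+1$ channel uses, or if it never starts.

Condition on the whole execution up to the start of stage $l$, including the shared randomness, $U^1,\dots,U^{l-1}$ and $v_1,\dots,v_{l-1}$. The input $U^l$ and the future channel noise are independent of these data.

Let the execution continue as though the stage never ended. A node $i\in A$ can compute its oracle answers from $U_i^l$ and the conditioned data. The answers of nodes in $B$ do not depend on $U^l$, since $s_l$ has been replaced by zero. The master can therefore compute all their queries from the channel outputs.

This is a protocol on input $U^l$. Let it list $\sigma x$ for every query from $B$ handled before the $(k_0+1)$-st channel use of the stage, including the query that started the stage. Since $\theta\sigma<r/200$, Lemma 5 shows that the stage is long with conditional probability at least $1/50$.

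The number of long stages among the first $\lfloor N/2\rfloor$ thus dominates a binomial variable with success probability $1/50$. For large $N$, it is at least $N/200$ with probability at least $9/10$. Recall that $k_0+1\ge k(r)/4$. If $T<Nk(r)/800$, then with probability at least $4/5$ the true output satisfies
$$s_j<1\qquad\text{for all }j\ge N/2.\tag{7}$$
By Lemma 6, such an output is not $\varepsilon$-stationary. The same failure probability holds on some fixed realization of the instance. Hence $T^\star\ge Nk(r)/800\ge c\,rk(r)/\zeta$. ∎

### A.6 Proofs of Lemma 7 and Theorem 1

Apply a shared uniformly random rotation to the inputs, split them into $J$ blocks, and clip each block of $u_i$ to norm $2L_i/\sqrt J$. By concentration on the sphere, the part removed from $u_i$ has expected norm at most $CL_i\exp(-cd_0)$. So clipping moves the average by more than $r$ with probability at most $1/10$.

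Estimate each block to accuracy $6r/\sqrt J$ with failure probability $1/(10J)$. This takes $C\log(2J)k_{d_0}(r)$ rounds per block, and the total error is at most $7r$. This proves Lemma 7.

For Theorem 1, apply Theorem 3 with $d_0=\lfloor cd/\log M\rfloor$, and Lemma 7 with $J=\lceil d/d_0\rceil\le C\log M$. The assumption on $d$ makes Lemma 7 applicable to all $r\in[\zeta,L]$. The upper bound is Theorem 2. ∎

### A.7 Proof of Theorem 8

**Lower bound.** The argument is a Gaussian form of the van Trees method for limited communication; see Barnes & Özgür (2021).

By amplification and projection onto the ball of radius $L$, some protocol with $k\le C\ell k_d(r)$ rounds has root mean square error at most $4r$. We show that $\rho_k\le Cr$.

Fix $\Sigma$ as in (3). Let $u_i=\xi_i+z_i$, where the $\xi_i$ are centered and jointly Gaussian with cross-covariances $\Sigma_{ij}I/d$, and the $z_i\sim\mathcal N(0,L_i^2I/d)$ are independent of each other and of $\xi$. Clip $u_i$ at $3L_i$ and run the rescaled protocol. Clipping contributes at most $CL\exp(-cd)\le r$ to the error of the average. We obtain an estimate $\hat S$ of $\sum_iu_i$ with mean square error at most $Cn^2r^2$.

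Condition on the participating sets and the shared randomness. Let $\mathcal E$ be the conditional mean square error and $\Pi$ the transcript. Each transcript corresponds to a product set of inputs, so the $z_i$ are independent given $(\xi,\Pi)$. Also, $I(z_i;\Pi\mid\xi)\le H(\Pi\mid\xi,z_{-i})\le d\beta_i$ bits.

Put $\hat z_i:=\mathrm E[z_i\mid\xi,\Pi]$. The Gaussian distortion–rate bound gives
$$\mathrm E\|z_i-\hat z_i\|^2\ge4^{-\beta_i}L_i^2,\qquad\text{and hence}\qquad\mathrm E\|\hat z_i\|^2\le2\beta_iL_i^2.\tag{8}$$
Let $G:=\{i:\beta_i<1\}$. Conditional independence and (8) imply $\mathcal E\ge\frac14\sum_{i\in G}L_i^2$. Therefore
$$D:=\hat S-\sum_{i\notin G}u_i-\sum_{i\in G}\xi_i\qquad\text{satisfies}\qquad\mathrm E\|D\|^2\le9\mathcal E.$$

Let $\gamma_i:=\min\{1,\beta_i\}$. Among vectors $\omega$ that vanish where $\gamma_i=0$, choose one minimizing
$$Q:=y^\top\Sigma y+\sum_{\gamma_i>0}\omega_i^2L_i^2/\gamma_i,\qquad y:=\mathbf 1_G-\omega.$$
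Optimality gives $(\Sigma y)_i=\omega_iL_i^2/\gamma_i$ when $\gamma_i>0$. Thus $y^\top\Sigma\mathbf 1_G=Q$. The Gaussian vector
$$Z:=\sum_iy_i\xi_i-\sum_i\frac{(\Sigma y)_i}{L_i^2}z_i$$
is uncorrelated with every $u_i$, so it is independent of $u$. It follows that $\mathrm E\langle Z,D\rangle=-Q$.

The vector $D$ is measurable with respect to $\mathcal G:=\sigma(\xi,\Pi,(z_i)_{i\notin G})$. The conditional expectations of the $z_i$ given $\mathcal G$ are uncorrelated with each other and with $\xi$. So (8) gives
$$\mathrm E\big\|\mathrm E[Z\mid\mathcal G]\big\|^2\le y^\top\Sigma y+2\sum_i\gamma_i\frac{(\Sigma y)_i^2}{L_i^2}\le2Q.$$
By Cauchy–Schwarz, $Q\le18\mathcal E$.

For $w:=\omega+\mathbf 1_{G^c}$, the bracket in (3) is at most $Q$. We now average over the conditioning. The objective in (3) is convex in $w$ and linear in $\Sigma$, which ranges over a compact convex set. The minimax theorem gives $\rho_k\le Cr$.

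**The compressor.** Let $\|v\|\in[2^{-d}L_i,2L_i]$. Round $\|v\|$ at random and without bias to one of its two neighbors $\nu$ of the form $2^jL_i$. For $J:=\lfloor b_i/2\rfloor$ shared standard Gaussian vectors $g_j$, send $\nu$ and the signs of $\langle g_j,v\rangle$. Decode as in one-bit sensing (Plan & Vershynin, 2013):
$$\mathcal C_i(v):=\nu\sqrt{\frac\pi2}\;\frac1J\sum_{j=1}^J\operatorname{sign}\langle g_j,v\rangle\,g_j,\qquad\mathcal C_i(0):=0.$$
The message fits in $b_i$ bits. The compressor is unbiased, and its second moment is at most $2(1+\pi d/(2J))\|v\|^2\le\delta_i\|v\|^2$, where $\delta_i:=12d/b_i$.

**Upper bound.** Let $r_0:=cr$ and $k:=k^{\rm lin}(r_0)$, and let $w$ be optimal in (3). Taking $\Sigma=\mathrm{Diag}(L_i^2)$ shows that
$$\sum_iL_i^2\,\mathrm E(1-w_i)^2\le n^2r_0^2,\qquad\sum_iL_i^2\Pr(\beta_i<1)\le2n^2r_0^2.\tag{9}$$
The protocol has the two parts of an induced compressor: a contractive approximation, then unbiased compression of what remains.

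Start with $h_i=0$. Let $v_i$ denote $u_i-h_i$, replaced by zero if its norm is below $2^{-d}L_i$. This replacement adds at most $2^{-d}L\le r_0$ to the final error.

For $K:=\lceil48k\ln(L/r_0)\rceil$ rounds, each participant sends $\mathcal C_i(v_i)$. The master adds $\mathcal C_i(v_i)/\delta_i$ to $h_i$ and projects onto the ball of radius $L_i$. Each update multiplies $\mathrm E\|v_i\|^2$ by at most $1-1/\delta_i$. At the end,
$$\mathrm E\|v_i\|^2\le(1-p_i/\delta_i)^KL_i^2.\tag{10}$$
If $\Pr(\beta_i<1)<1/2$, then $\mathrm E\beta_i\ge1/2$, so $p_i/\delta_i\ge1/(24k)$. By (9), the remaining nodes have $\sum L_i^2\le4n^2r_0^2$. Hence $\sum_i\mathrm E\|v_i\|^2\le5n^2r_0^2$.

For $k$ further rounds, participants send fresh compressions of their now fixed $v_i$. Let $\tilde v_i$ be the average of those received from node $i$. The master outputs $\frac1n\sum_i(h_i+w_i\tilde v_i)$, with $w$ evaluated on these $k$ rounds.

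The matrix $(\mathrm E\langle v_i,v_j\rangle)_{ij}$ is feasible in (3), so the sampling error has mean square at most $r_0^2$. The compression noise has mean square at most
$$\frac{12}{n^2}\sum_i\mathrm E\Big[\frac{w_i^2}{\beta_i};\ \beta_i>0\Big]\,\mathrm E\|v_i\|^2\le Cr_0^2.$$
Here we use (3) on the event $\beta_i<1$. On its complement we use $w_i^2\le2(1-w_i)^2+2$, together with (9) and the bound on $\sum_i\mathrm E\|v_i\|^2$. Markov's inequality completes the proof. ∎

### A.8 Proof of Theorem 9

**Upper bound.** Restart Algorithm 1 in epochs $j=0,1,\dots$, with gap $\Delta_j=2^{-j}\Delta$ and $\varepsilon_j^2=\mu\Delta_j$. Each epoch has $\zeta=\mu$, halves the gap, and travels at most $8\varepsilon_j/\mu$. So $\|\nabla f_i\|\le CL_i\sqrt{\Delta/\mu}$ throughout. Before amplification, the first call of each epoch therefore needs at most $k_d(c\mu\sqrt\tau)$ rounds. Amplifying every call with $C\log M$ repetitions gives the bound.

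**First lower bound.** By Lemma 6, on the set $\{\|\nabla F\|\le\eta\}$ the value and gradient of $F$ agree with those of the quadratic
$$\frac{\|x\|^2}2+\sum_l\Big(\frac\eta2\|y_l\|^2-\langle v_l,y_l\rangle\Big)+\text{const}.$$
As $F$ is coercive, its minimizer lies in this set and minimizes the quadratic. So $F-F^\star\le\|\nabla F\|^2/(2\eta)$ on this set.

At any point $z$, smoothness gives $F-F^\star\le C(\|z\|^2+N)$, and (5) gives $\|\nabla F\|\ge\eta\|z\|-C\sqrt N$. Thus $F-F^\star\le CN\|\nabla F\|^2$ whenever $\|\nabla F\|>\eta$. After scaling, $f$ satisfies the Polyak–Łojasiewicz inequality with constant $c\zeta$. Choosing $\zeta=C\mu$ makes the instance admissible.

Each bracket in (5) is nonnegative when $s_l<1$. Its minimum is below $-1$, as seen at $y_l=2v_l$. Since $|H|\le13$, event (7) implies $F-F^\star\ge N/2-26$, and so $f-f^\star\ge c\Delta$. Sections A.5 and A.6 now give $T^\star_{\rm PL}\ge c\,\mathcal K_d(C\mu)/\log^2M$.

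**Second lower bound.** For a large constant $C_3$, let $R:=\sqrt{\Delta/\mu}/C_3$ and
$$f_i(x):=\frac{\mu L_i}{2L}\|x\|^2-R\langle u_i,x\rangle.$$
This instance is admissible if $\|\bar u\|\le C_3\mu$. From a solution $\hat x$ we get the estimate $\mu\hat x/R$, which is within $C_3\mu\sqrt{2\tau}$ of $\bar u$.

For general inputs, first estimate $\bar u$ to accuracy $C_3\mu$, then subtract and halve as in Section A.2. With amplification, this shows
$$k_d(9C_3\mu\sqrt\tau)\le C\,T^\star_{\rm PL}+C\,k_d(C_3\mu/3).$$
By the first lower bound, the last term is at most $CT^\star_{\rm PL}\log^2M$. ∎

### A.9 Proof of Corollary 10

We bound $\sup_r rk_d(r)$ and apply Theorem 1. In every case, $k_d(L/2)\ge1$.

**Separate links.** If $k\le d/(2pb)$, then $\Pr(\beta_i<1)\ge1/2$. As in (9), this gives $\rho_k\ge L/(2\sqrt n)$, and Theorem 8 gives the lower bound.

Weighting unbiased messages by $1/p$ and averaging over $k$ rounds gives mean square error at most $CdL^2/(npbk)$. We use this for $r\ge L/\sqrt n$. For smaller $r$, inequality (10) gives $k_d(r)\le C(d/(pb))\log(2L/r)$.

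**Modular aggregation.** Give all nodes the same uniformly random point of the ball of radius $L$. For fixed shared randomness, a $k$-round protocol has at most $2^{bk}$ possible answers. It attains accuracy $L/2$ with probability at most $2^{bk-d}$, so $k_d(L/2)\ge(d-1)/b$.

For the upper bound, round each coordinate to a grid of spacing $r/\sqrt d$. Exact summation then needs $O(\log(ndL/r))$ bits per coordinate, and these fields can be packed into $b$-bit words.

**Over-the-air aggregation.** Let $u_1$ be uniform in its ball and let all other inputs be zero. The master can compute and subtract the signals of the other nodes. Each round then reveals at most $dP/2$ nats about $u_1$. Fano's inequality gives $k_d(L/(2n))\ge c/P$.

Sending $X_i=\sqrt{Pd}\,u_i/L$ for $k$ rounds gives mean square error $L^2/(n^2Pk)$. We use this for $r\ge L/n$.

For smaller $r$, let $P':=\min\{P,1/n\}$ and give each node its own $\lfloor d/n\rfloor$ coordinates. By Shannon's coding theorem, each node can send $cP'd$ bits per round, with error probability tending to zero as $d$ grows. Inequality (10) then gives $k_d(r)\le C\log(2L/r)/P'$. ∎
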